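# A short proof of consistent classification for locally stationary wavelet processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of the consistency theorem of Fryzlewicz and Ombao for classifying locally stationary wavelet (LSW) processes. As in their theorem, the series is Gaussian and of dyadic length $T$, the two candidate spectra are known, and the features are non-random. The true spectrum has finitely many jump locations and is dominated by a white noise spectrum. For any compactly supported orthonormal wavelet, we bound the misclassification probability by a constant times $(\log T)/\Delta$, where $\Delta$ is the squared distance between the spectra on the chosen features. This implies the original rate, and needs neither the short-memory assumption nor the decay of the jump sizes. Bessel's inequality controls both the variance and the bias. The stability of the bias correction, which the original proof quotes, is proved directly.

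**Keywords:** Bessel's inequality, discrimination, evolutionary wavelet spectrum, locally stationary wavelet processes, non-decimated wavelet transform.

## 1 Introduction

Seismic recordings, speech and brain signals often have to be sorted into groups on the basis of a second-order structure that changes over time. Fryzlewicz and Ombao (2009), henceforth FO, model such signals as LSW processes and assign each one to the group whose spectrum is nearest to its bias-corrected wavelet periodogram. Their main result is that this rule is consistent for Gaussian processes. We follow the numbering of their preprint of 23 December 2007, in which it is Theorem 3.1.

The contribution of this paper is a simpler proof of that theorem. We write the classification statistic as one inner product between a deterministic array and the array of periodogram errors, and estimate its second moment over all scales at once. The estimate rests on Bessel's inequality for non-decimated wavelets. It removes two of the original hypotheses and improves the rate. The rest of this section relates the argument to earlier work.

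The LSW model is due to Nason, von Sachs and Kroisandt (2000), and its piecewise constant version to Fryzlewicz and Nason (2006). The proof of FO is the only one of the theorem that we know. It splits the statistic into pairs of scales and a truncation term, and bounds each variance by summing correlations under a short-memory assumption. It imports two propositions on the periodogram from Fryzlewicz and Nason (2006), and an entrywise bound on the inverse of the correction matrix $A$ from Fryzlewicz, Van Bellegem and von Sachs (2003). We keep FO's expansion of the statistic and their use of Chebyshev's inequality and Isserlis' formula. None of the imported results is used.

Our tools are classical. The form of Bessel's inequality we need comes from averaging the wavelet transform over shifts, as in Nason and Silverman (1995) and Coifman and Donoho (1995). We apply it through Schur's test. Van Bellegem and von Sachs (2008) also control LSW quadratic forms by the spectral norm of the covariance matrix, which they bound using short memory.

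The invertibility of $A$ has its own history. Nason, von Sachs and Kroisandt (2000, Theorem 2) showed that a rescaled version of $A$ has a bounded inverse for Haar and Shannon wavelets. McGonigle, Killick and Nunes (2022) attribute the bounded invertibility of $A$ for all Daubechies wavelets to Cardinali and Nason (2017). We claim no priority for the rescaled statement, Proposition 2.1 below. We prove it so that no part of the work is left to a citation, starting from the autocorrelation identities of Saito and Beylkin (1993).

Section 2 sets out the model and the consequences of Bessel's inequality. Section 3 describes the classifier and states the result, which Section 4 discusses. Appendix A proves the theorem and Appendix B proves Proposition 2.1.

## 2 The LSW model

### 2.1 Definition

Let $\phi$ and $\psi$ be a real, compactly supported, orthonormal scaling function and its wavelet [Daubechies (1992)]. The low-pass filter is $h_0,\dots,h_R$, where $h_0h_R\ne0$ and $R$ is odd. The high-pass filter is $(-1)^th_{R-t}$, and both functions are supported in $[0,R]$. The discrete wavelets at scales $j\le-1$ are given by

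$$2^{j/2}\psi(2^jz)=\sum_t\psi_{j,t}\,\phi(z-t).\tag{2.1}$$

Write $\psi_j^k=(\psi_{j,t-k})_{t\in\mathbb Z}$. This is a unit vector of $\ell_2(\mathbb Z)$ supported in $[k,k+R2^{-j})$. Throughout, $T=2^J\ge2$, and $C$ denotes constants depending only on the wavelet.

**Definition 2.1.** *A Gaussian LSW process has the form*

$$X_{t,T}=\sum_{j\le-1}\sum_{k\in\mathbb Z}W_j(k/T)\,\psi_{j,t-k}\,\xi_{j,k},$$

*where the $\xi_{j,k}$ are independent $N(0,1)$ variables and the $W_j$ are piecewise constant on $[0,1]$. It is observed for $0\le t<T$, and its spectrum is $S_j=W_j^2$.*

FO also impose summability conditions, among them one on the total size $L_j$ of the jumps of $S_j$. We need only their two numbered assumptions.

**Assumption 2.1.** *The jumps of all the $S_j$ lie in one set $\mathcal B$ of $B<\infty$ points, between which every $S_j$ is constant.*

**Assumption 2.2.** *There is a constant $C_1$ with $S_j(z)\le C_12^j$ for all $j$ and $z$.*

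Outside $[0,1]$, the $W_j$ may be extended in any way that respects Assumption 2.2.

For each integer $r$, the vectors $\psi_j^k$ with $j\le-1$ and $k\equiv r\pmod{2^{-j}}$ are orthonormal, being a shift of the discrete wavelet basis. Apply Bessel's inequality to those with $j\ge-m$, average over $r=0,\dots,2^m-1$, and let $m\to\infty$. This gives

$$\sum_{j,k}2^j\langle x,\psi_j^k\rangle^2\le\|x\|^2,\qquad x\in\ell_2(\mathbb Z).\tag{2.2}$$

Under Assumption 2.2, the covariance operator $\Sigma$ of the process therefore satisfies

$$\langle\Sigma x,x\rangle=\sum_{j,k}S_j(k/T)\langle x,\psi_j^k\rangle^2\le C_1\|x\|^2,\qquad\text{so that}\quad\|\Sigma\|\le C_1.\tag{2.3}$$

### 2.2 Empirical wavelet spectrum

For $-J\le j\le-1$ and $0\le k<T$, the wavelet periodogram is

$$I_{k,T}^{(j)}=\Big\{\sum_tX_{t,T}\,u_j^k(t)\Big\}^2.$$

Depending on the boundary convention, the vectors $u_j^k$ are the $\psi_j^k$ themselves, their restrictions to $\{0,\dots,T-1\}$, or their periodizations. In all three cases:

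- $\|u_j^k\|\le1$;
- $u_j^k=\psi_j^k$ whenever $k+R2^{-j}\le T$;
- (2.2) holds with $u_j^k$ in place of $\psi_j^k$.

For restrictions, the last property follows by restricting $x$. For periodizations, it follows by the same averaging applied to the periodic wavelet basis.

Let $\Psi_j(\tau)=\sum_t\psi_{j,t}\psi_{j,t+\tau}$ and $A_{i,j}=\sum_\tau\Psi_i(\tau)\Psi_j(\tau)$. Expanding the square gives the first formula below, and (2.2) with $x=\psi_j^k$ then gives the second:

$$A_{i,j}=\sum_l\langle\psi_j^k,\psi_i^l\rangle^2\quad\text{for every }k,\qquad\quad\sum_i2^iA_{i,j}\le1.\tag{2.4}$$

Following Nason, von Sachs and Kroisandt (2000), we rescale $A$ to $\Gamma_{i,j}=2^{i/2}A_{i,j}2^{j/2}$.

**Proposition 2.1.** *There is a $\delta>0$, depending only on the wavelet, such that $\delta\|x\|^2\le\langle\Gamma x,x\rangle\le\|x\|^2$ for every square-summable $(x_j)_{j\le-1}$.*

Thus $A$ has the inverse $(A^{-1})_{i,j}=2^{i/2}(\Gamma^{-1})_{i,j}2^{j/2}$. Put $\beta_j(z)=\sum_iA_{i,j}S_i(z)$. By Assumption 2.2, the sequence $(2^{-j/2}S_j(z))_j$ is square-summable, and $\Gamma$ maps it to $(2^{j/2}\beta_j(z))_j$. Hence

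$$S_j(z)=\sum_{i\le-1}(A^{-1})_{i,j}\,\beta_i(z).\tag{2.5}$$

The empirical wavelet spectrum, with FO's cut-off $J^*=J$, is

$$L_{k,T}^{(j)}=\sum_{i=-J}^{-1}(A^{-1})_{i,j}\,I_{k,T}^{(i)}.\tag{2.6}$$

## 3 Classification method

Two groups have known spectra $S^{(1)}$ and $S^{(2)}$. Fix a non-random set $\mathcal M\subseteq\{-J,\dots,-1\}\times\{0,\dots,T-1\}$ and compute

$$D_g=\sum_{(j,k)\in\mathcal M}\{L_{k,T}^{(j)}-S_j^{(g)}(k/T)\}^2,\qquad g=1,2.$$

The series goes to group 1 when $D_1<D_2$, and to group 2 otherwise. The separation between the groups is

$$\Delta=\sum_{(j,k)\in\mathcal M}\{S_j^{(1)}(k/T)-S_j^{(2)}(k/T)\}^2.$$

### 3.1 Remarks on the formulation

**The condition on $\mathcal M$.** FO print their condition (3.1) as $\Delta=O(T)$. It means that $\Delta$ is of exact order $T$, which is how their proof uses it. The upper bound alone holds for every $\mathcal M$ when both spectra satisfy Assumption 2.2.

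**The choice of inverse.** Implementations use the inverse of the leading $J\times J$ block of $A$ in (2.6). The results below hold for that version too, as explained at the end of Appendix A.

### 3.2 Main result

**Theorem 3.1.** *Let $X_{t,T}$ be a Gaussian LSW process whose spectrum $S^{(1)}$ satisfies Assumptions 2.1 and 2.2. For every $T=2^J\ge2$, every spectrum $S^{(2)}$ and every non-random $\mathcal M$ with $\Delta>0$,*

$$P(D_1\ge D_2)\le C\,C_1^2\,(B+1)\,\frac{\log_2T}{\Delta}.$$

When $\Delta$ is of order $T$, the bound is $O(T^{-1}\log_2T)$. This gives the original theorem at once.

**Corollary 3.1 (FO, Theorem 3.1).** *Let $S^{(1)}$ and $S^{(2)}$ be distinct spectra of Gaussian LSW processes satisfying Assumptions 2.1 and 2.2. Suppose that $L_j=O(a^j)$ for some $a>2$, that $\sup_t\sum_\rho|\mathrm{corr}(X_t,X_{t+\rho})|<\infty$, and that $\Delta$ is of order $T$. For a series with spectrum $S^{(1)}$,*

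$$P(D_1>D_2)=O\big(T^{-1}\log_2^3T+T^{1/\{2\log_2(a)-1\}-1}\log_2^2T\big).$$

## 4 Discussion

We close with three comments on the proof and its scope.

1. The two discarded hypotheses each served one estimate. Short memory was used to sum covariances, but the sum that matters is a sum of squared inner products, which (2.2) and (2.3) bound. The decay of the $L_j$ was used for the bias, but away from the jumps only coarse scales contribute to it, and their total weight is small.

2. The logarithm in Theorem 3.1 comes from the bias alone. In the notation of Appendix A, $|\mathbb E\langle v,e\rangle|\le\|v\|\,\|\mathbb Ee\|$. By (A.1) and (A.4), this is at most $\Delta/4$ once $\Delta$ exceeds a large enough multiple of $C_1^2(B+1)\log_2T$. Chebyshev's inequality about the mean and (A.2) then give $P(D_1\ge D_2)\le32C_1^2/(\delta^2\Delta)$. In the setting of Corollary 3.1, the rate is therefore $O(T^{-1})$.

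3. Like the original theorem, ours does not account for estimating the group spectra from training data, and does not cover non-Gaussian innovations.

## Appendix A. Proof of Theorem 3.1

Write $S=S^{(1)}$. For $j<-J$, set $u_j^k=0$ and $I_{k,T}^{(j)}=0$. Define three arrays, indexed by $j\le-1$ and $0\le k<T$:

$$\begin{aligned}
c_{j,k}&=\{S_j^{(1)}(k/T)-S_j^{(2)}(k/T)\}\,\mathbb I_{\mathcal M}(j,k),\\
v_{j,k}&=\sum_i(\Gamma^{-1})_{j,i}\,2^{i/2}c_{i,k},\\
e_{j,k}&=2^{j/2}\{I_{k,T}^{(j)}-\beta_j(k/T)\}.
\end{aligned}$$

By (2.5) and (2.6), $L_{k,T}^{(j)}-S_j(k/T)=2^{j/2}\sum_i(\Gamma^{-1})_{i,j}e_{i,k}$. Expanding the squares in $D_1-D_2$, and using Proposition 2.1, we obtain

$$D_1-D_2=-\Delta-2\langle v,e\rangle,\qquad\|v\|^2\le\delta^{-2}\Delta.\tag{A.1}$$

It remains to bound the variance and the mean of $\langle v,e\rangle$.

**Variance.** Isserlis' formula for centred Gaussian variables gives $\mathrm{cov}(I_{k,T}^{(j)},I_{l,T}^{(i)})=2\langle\Sigma u_j^k,u_i^l\rangle^2$. Using $xy\le(x^2+y^2)/2$ and symmetry, then (2.2), then (2.3), we have

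$$\begin{aligned}
\mathrm{Var}\langle v,e\rangle&=2\sum_{j,k}\sum_{i,l}(2^{i/2}v_{j,k})(2^{j/2}v_{i,l})\,\langle\Sigma u_j^k,u_i^l\rangle^2\\
&\le2\sum_{j,k}v_{j,k}^2\sum_{i,l}2^i\langle\Sigma u_j^k,u_i^l\rangle^2
\;\le\;2\sum_{j,k}v_{j,k}^2\,\|\Sigma u_j^k\|^2\;\le\;2C_1^2\|v\|^2.
\end{aligned}\tag{A.2}$$

**Bias.** Let $b_{j,k}$ be the difference between

$$\mathbb EI_{k,T}^{(j)}=\sum_{i,l}S_i(l/T)\langle u_j^k,\psi_i^l\rangle^2\qquad\text{and}\qquad\beta_j(k/T)=\sum_{i,l}S_i(k/T)\langle\psi_j^k,\psi_i^l\rangle^2,\tag{A.3}$$

where $l$ runs over $\mathbb Z$. Both sums lie in $[0,C_1]$ by (2.2), so $|b_{j,k}|\le C_1$.

Fix $k$, and let $r_k$ be its distance to the nearest point $Tz$ with $z\in\mathcal B\cup\{0,1\}$. Let $m$ be the largest integer with $R2^m\le r_k$, or $m=0$ if $r_k<R$. Then $m\le J$ and $2^{-m}\le\min(1,2R/r_k)$.

Suppose that $j\ge-m$, so that $u_j^k=\psi_j^k$. If also $i\ge-m$, the supports of $\psi_j^k$ and $\psi_i^l$ can meet only when $|l-k|<r_k$, and in that case $S_i(l/T)=S_i(k/T)$. The scales $i\ge-m$ thus contribute equally to the two sums in (A.3). The remainder of each sum lies between $0$ and $C_1\sum_{i<-m}2^iA_{i,j}$, which therefore bounds $|b_{j,k}|$. By (2.4) and the symmetry of $A$,

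$$\sum_j2^j|b_{j,k}|\le C_1\sum_{i<-m}2^i\sum_{j\ge-m}2^jA_{i,j}+C_1\sum_{j<-m}2^j\le2C_12^{-m}.$$

Now sum over $k$. Each of the at most $B+2$ points $Tz$ contributes a harmonic sum, so

$$\|\mathbb Ee\|^2=\sum_{j,k}2^jb_{j,k}^2\le2C_1^2\sum_{k=0}^{T-1}\min(1,2R/r_k)\le C\,C_1^2(B+1)\log_2T.\tag{A.4}$$

**Conclusion.** By (A.1), the event $D_1\ge D_2$ forces $|\langle v,e\rangle|\ge\Delta/2$. Chebyshev's inequality, the Cauchy–Schwarz inequality and (A.2) give

$$P(D_1\ge D_2)\le\frac{4\,\mathbb E\langle v,e\rangle^2}{\Delta^2}\le\frac{4\|v\|^2\,(2C_1^2+\|\mathbb Ee\|^2)}{\Delta^2}\le\frac{4\,(2C_1^2+\|\mathbb Ee\|^2)}{\delta^2\Delta},$$

and the theorem follows from (A.4). $\square$

If the leading $J\times J$ block of $A$ is inverted instead, restrict the three arrays and the sum defining $\beta_j$ to scales $\ge-J$, and replace $\Gamma$ by its leading block. That block obeys Proposition 2.1 with the same $\delta$, and every step above is unchanged.

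## Appendix B. Proof of Proposition 2.1

It suffices to consider finitely supported $x$. The upper bound follows from (2.4), by the same device as in (A.2):

$$\langle\Gamma x,x\rangle=\sum_{i,j}A_{i,j}(2^{i/2}x_j)(2^{j/2}x_i)\le\sum_jx_j^2\sum_i2^iA_{i,j}\le\|x\|^2.$$

For the lower bound, we pass to continuous time and detect each scale near the right end of its support.

**Autocorrelation functions.** Let $\Phi(z)=\int\phi(y)\phi(y+z)\,dy$, and define $\Psi$ from $\psi$ in the same way. The function $\Phi$ is continuous and vanishes for $|z|\ge R$. By orthonormality, it equals $1$ at zero and $0$ at the other integers. Taking autocorrelations in the refinement equation for $\phi$ and in (2.1) gives

$$\Phi(z/2)=\sum_{|\tau|\le R}a_\tau\Phi(z-\tau),\qquad\Psi(2^jz)=\sum_\tau\Psi_j(\tau)\Phi(z-\tau),\tag{B.1}$$

where $a_\tau=\sum_th_th_{t+\tau}$. Here $\Psi_{-1}(\tau)=(-1)^\tau a_\tau$, while $a_0=1$ and $a_\tau=0$ for all other even $\tau$. Adding the two identities with $j=-1$, and replacing $z$ by $2z$, we get

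$$\Psi(z)=2\Phi(2z)-\Phi(z).\tag{B.2}$$

Since $a_R=h_0h_R\ne0$, the first identity in (B.1) shows that the right endpoint $\rho$ of the support of $\Phi$ satisfies $2\rho=\rho+R$. Hence $\rho=R$.

**Separation from coarser scales.** Let $K=[R/2,5R]$, and let $V$ be the space of finite sums $g(z)=\sum_l\alpha_l\Phi(z/2-l)$. Iterating (B.1) shows that $\Phi(2^{-n}z)\in V$ for all $n\ge1$. We claim that

$$\eta:=\inf_{g\in V}\int_K(\Phi-g)^2>0.\tag{B.3}$$

The restriction of $V$ to $K$ is finite-dimensional, so otherwise some $g\in V$ would equal $\Phi$ on $K$. For $2l\in K$ we would then have $\alpha_l=g(2l)=\Phi(2l)=0$. Delete the terms with $2l>5R$, which does not alter $g$ on $[R/2,3R]$. Only terms with $2l<R/2$ remain, and these vanish beyond $3R$, as does $\Phi$. The remaining sum therefore equals $\Phi$ on all of $[R/2,\infty)$, and its support ends at $R$. But its support ends at $2l+2R$, where $l$ is the largest remaining index with $\alpha_l\ne0$. This is impossible because $R$ is odd, which proves (B.3).

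**The lower bound.** Put $f=\sum_j2^{j/2}x_j\Psi_j$, so that $\|f\|^2=\langle\Gamma x,x\rangle$, and set $x_0=0$. By (B.1) and (B.2),

$$F(z):=\sum_\tau f(\tau)\Phi(z-\tau)=\sum_{j\le0}2^{j/2}d_j\,\Phi(2^jz),\qquad d_j=\sqrt2\,x_{j-1}-x_j.$$

The triangle inequality gives $\|d\|\ge(\sqrt2-1)\|x\|$. At most $2R$ terms of the sum over $\tau$ are non-zero at any $z$, so the Cauchy–Schwarz inequality gives $\int F^2\le C\|f\|^2$.

Fix $j\le0$, and consider $F(2^{-j}z)=\sum_i2^{i/2}d_i\Phi(2^{i-j}z)$ for $z\in K$. The terms with $i>j$ vanish there, and those with $i<j$ belong to $V$. By (B.3),

$$\int_{2^{-j}K}F^2=2^{-j}\int_KF(2^{-j}z)^2\,dz\ge\eta\,d_j^2.$$

No point lies in more than four of the intervals $2^{-j}K$. Summing over $j$, we conclude that

$$\eta(\sqrt2-1)^2\|x\|^2\le\eta\|d\|^2\le4\int F^2\le4C\langle\Gamma x,x\rangle.\qquad\square$$

## References

Cardinali, A. and Nason, G. (2017). Locally stationary wavelet packet processes: basis selection and model fitting. *Journal of Time Series Analysis*, **38**, 151–174.

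Coifman, R. and Donoho, D. (1995). Translation-invariant de-noising. In *Wavelets and Statistics, Lecture Notes in Statistics*, **103**, 125–150. New York: Springer.

Daubechies, I. (1992). *Ten Lectures on Wavelets.* Philadelphia: SIAM.

Fryzlewicz, P. and Nason, G. (2006). Haar-Fisz estimation of evolutionary wavelet spectra. *Journal of the Royal Statistical Society, Series B*, **68**, 611–634.

Fryzlewicz, P. and Ombao, H. (2009). Consistent classification of nonstationary time series using stochastic wavelet representations. *Journal of the American Statistical Association*, **104**, 299–312. Preprint dated 23 December 2007.

Fryzlewicz, P., Van Bellegem, S. and von Sachs, R. (2003). Forecasting non-stationary time series by wavelet process modelling. *Annals of the Institute of Statistical Mathematics*, **55**, 737–764.

McGonigle, E., Killick, R. and Nunes, M. (2022). Modelling time-varying first and second-order structure of time series via wavelets and differencing. arXiv:2108.07550.

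Nason, G. and Silverman, B. (1995). The stationary wavelet transform and some statistical applications. In *Wavelets and Statistics, Lecture Notes in Statistics*, **103**, 281–300. New York: Springer.

Nason, G., von Sachs, R. and Kroisandt, G. (2000). Wavelet processes and adaptive estimation of the evolutionary wavelet spectrum. *Journal of the Royal Statistical Society, Series B*, **62**, 271–292.

Saito, N. and Beylkin, G. (1993). Multiresolution representations using the autocorrelation functions of compactly supported wavelets. *IEEE Transactions on Signal Processing*, **41**, 3584–3590.

Van Bellegem, S. and von Sachs, R. (2008). Locally adaptive estimation of evolutionary wavelet spectra. *Annals of Statistics*, **36**, 1879–1924.
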